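# Estimation and Detection in the Uniform Norm for Weighted Tensor Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function of infinitely many variables is observed in Gaussian white noise of intensity $\varepsilon$. It lies in the unit ball of the tensor product space with smoothness weights $e^{\lambda|k|^\alpha}$ and coordinate weights $e^{\mu j^\beta}$. For all $\alpha,\beta>0$ we find the exact asymptotics, in the uniform norm, of the minimax risk, the linear minimax risk, and the detection boundary. Each is an explicit multiple of $\varepsilon\sqrt{2N\log N}$, where $N$ is the value of the counting function at $1/\varepsilon$. Linear estimators are asymptotically minimax if and only if $\beta>1$. For analytic functions with exponential weights ($\alpha=\beta=1$), the minimax constant is $\sqrt7/2$, while the constants for linear estimation and for detection both equal $\sqrt{11}/2$.

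**Key words:** uniform norm, exact minimax constant, nonlinear estimation, signal detection, weighted tensor product space.

**Mathematics Subject Classification:** primary 62G05; secondary 62G10, 62G20.

## 1. INTRODUCTION

Let $f$ be a real function on the torus $\mathbb T^\infty=(\mathbb R/\mathbb Z)^{\mathbb N}$, and let the data be
$$X_\varepsilon=f+\varepsilon W,\qquad \varepsilon\to0. \tag{1}$$
Here $W$ is Gaussian white noise: the variables $W(\phi)$, $\phi\in L_2(\mathbb T^\infty)$, are centered and jointly normal, with covariance $(\phi,\phi')$.

Ingster and Stepanova [7], continuing the work of Ingster and Suslina [9], studied model (1) when $f$ belongs to a weighted tensor product space. In their Examples 1 and 2, a frequency $k\ne0$ in the $j$th variable carries the weight $\exp(\mu j^\beta+\lambda|k|^\alpha)$. Their main case is $\alpha=\beta=1$, the space $\mathcal A_{\lambda,\mu}$ of analytic functions. They measure errors in $L_2$. The answers then depend on the space only through its counting function, and a projection estimator is asymptotically minimax on $\mathcal A_{\lambda,\mu}$, just as for analytic functions of one variable.

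The functions in these spaces are continuous. We ask whether the analogy with one variable survives when $f$ has to be recovered at all points simultaneously.

For analytic functions of one variable, the uniform-norm problem was solved by Golubev, Levit, and Tsybakov [5]. A linear estimator is asymptotically minimax, and in the present notation its risk corresponds to
$$\psi_\varepsilon=\varepsilon\sqrt{2N\log N}, \tag{2}$$
where $N$ is the number of frequencies of weight at most $1/\varepsilon$. See [6] for $L_p$-losses and [13] for analytic functions of finitely many variables. Linear estimators also attain the exact uniform-norm constants on Hölder classes [2], [3], [10]. Exact detection boundaries in the uniform norm, for finite smoothness, are given in [12]. Noiseless uniform approximation with exponential weights is studied in [11]. We know of no earlier exact constant in the uniform norm for a class of functions of infinitely many variables.

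The analogy turns out to fail. Put
$$\Psi(x)=x+\frac{\beta\,(x^{\beta+1}-1)}{2(\beta+1)},\qquad x_1=\Big(1+\frac\alpha\beta\Big)^{1/\beta},\qquad \kappa=\Psi(x_1)>1. \tag{3}$$
Put $\kappa_0=0$ if $\beta>1$, and
$$x_0=\Big(1+\frac\alpha\beta-\alpha\Big)^{1/\beta},\qquad \kappa_0=\Psi(x_0)\qquad\text{if }\beta\le1. \tag{4}$$
We prove that the linear minimax risk and the detection boundary are both asymptotic to $\sqrt\kappa\,\psi_\varepsilon$, whereas the minimax risk is asymptotic to
$$\max\Big\{\frac{\sqrt\kappa}2,\ \sqrt{\kappa-\kappa_0}\Big\}\,\psi_\varepsilon. \tag{5}$$

Two effects lie behind these formulas. First, the noise in the projection estimator has $N$ coefficients but about $N^\kappa$ nearly independent values. Second, for $\beta\le1$ the high-frequency part of $f$ can be noticeable only on a set of measure about $N^{-\kappa_0}$, which carries $N^{\kappa-\kappa_0}$ of these values. On this unknown set we accept the noise. Elsewhere we need only guard against an undetectable peak, and moving halfway towards its height costs $\sqrt\kappa/2$. Our estimator achieves both bounds by clipping the data unless a significant peak occurs nearby.

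Section 2 states the problems, and Section 3 develops the tools. Detection and linear estimation are treated in Section 4 (Theorems 1 and 2). The main result, Theorem 3, is in Section 5. Appendix I lists the standard inequalities that we use, and Appendix II proves the lemmas.

## 2. STATEMENT OF THE PROBLEMS

### 2.1. The Function Class

Fix $\alpha,\beta,\lambda,\mu>0$. Let $m$ be the Haar probability measure on $\mathbb T^\infty$, and let $\mathbb Z_0^\infty$ be the set of finitely supported integer sequences $\ell=(l_j)$. Write $e_\ell(t)=e^{2\pi i\ell\cdot t}$ and
$$S(\ell)=\sum_jY_j(l_j),\qquad Y_j(0)=0,\qquad Y_j(k)=\mu j^\beta+\lambda|k|^\alpha\quad(k\ne0).$$
The class under study is
$$\mathcal F=\Big\{f=\sum_\ell\theta_\ell e_\ell\ \text{ real}:\ \sum_\ell e^{2S(\ell)}|\theta_\ell|^2\le1\Big\}.$$
Since $S$ does not depend on the signs of the $l_j$, this is the unit ball of [7, Example 2] written in the complex basis. Its elements are continuous because $\sum_\ell e^{-2S(\ell)}<\infty$.

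We use (2) with
$$n(b)=\operatorname{card}\{\ell:S(\ell)\le b\},\qquad H=\log(1/\varepsilon),\qquad N=n(H),\qquad L=\log N.$$
Let $\Pi_b$ be the orthogonal projection onto the trigonometric polynomials with spectrum in $\{S\le b\}$. It acts on $W$ and $X_\varepsilon$ through their Fourier coefficients.

### 2.2. Estimation and Detection

The minimax risk is
$$R_\varepsilon=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E_f\|\hat f-f\|_\infty.$$
The linear minimax risk $R_\varepsilon^{\rm lin}$ is the same infimum over estimators $\hat f(t)=X_\varepsilon(a_t)+b(t)$ with nonrandom $a_t\in L_2$ and $b(t)\in\mathbb R$.

In the detection problem we test $f=0$ against the alternative $f\in\mathcal F$, $\|f\|_\infty\ge r_\varepsilon$. Let $\gamma_\varepsilon(r_\varepsilon)$ be the infimum, over all tests, of the sum of the type I and the maximal type II error probabilities.

Limits are taken as $\varepsilon\to0$, and inequalities are asserted for small $\varepsilon$. The positive constants $c,c_0,C$ depend only on $\alpha,\beta,\lambda,\mu$.

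## 3. BASIC TOOLS

### 3.1. Probability Measures and the Counting Function

As in [7], [9], define a probability measure on $\mathbb Z_0^\infty$ by
$$\mathbf P_h(\ell)=e^{-hS(\ell)-Z(h)},\qquad Z(h)=\sum_j\log\big(1+Ge^{-h\mu j^\beta}\big),\qquad G=2\sum_{k\ge1}e^{-h\lambda k^\alpha}.$$
Choose $h>0$ so that $\mathbf E_hS=H$. Then $h\to0$.

The coordinates $l_j$ are independent under $\mathbf P_h$. Given $l_j\ne0$, the coordinate $l_j$ is distributed as a variable $K$ with $\mathbf P(K=k)=e^{-h\lambda|k|^\alpha}/G$, $k\ne0$. Riemann sums show that $G\asymp h^{-1/\alpha}$ and that $(h\lambda)^{1/\alpha}K$ converges, in law and with all moments, to a variable with density proportional to $e^{-|z|^\alpha}$. In particular, $\mathbf EK^2\le CG^2$.

Set
$$g=\log G,\qquad J=\Big(\frac g{\mu h}\Big)^{1/\beta}=G^{\alpha/\beta+o(1)},$$
$$\omega_j=\min\{1,G^{1-(j/J)^\beta}\},\qquad y_x=JG^{1-x^\beta}\quad(x\ge1).$$
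The odds of the event $l_j\ne0$ equal $G^{1-(j/J)^\beta}$, so its probability $p_j$ satisfies $\omega_j/2\le p_j\le\omega_j$. Comparison with integrals gives
$$\sum_{j>xJ}\omega_j\le Cxy_x\quad\text{for all }x\ge1,\qquad\sum_{j>J}(j/J)^{3\beta}\omega_j=o(J). \tag{6}$$
Hence the indices $j>J$ contribute $o(Jg)$ both to $Z(h)$ and to $hH=\sum_jp_j\big(g(j/J)^\beta+h\lambda\mathbf E|K|^\alpha\big)$. Summing over $j\le J$, we get
$$Z(h)\sim\frac{\beta Jg}{\beta+1},\qquad hH\sim\frac{Jg}{\beta+1}. \tag{7}$$
The numbers $x_1$ and $x_0$ enter through the following relations, valid for fixed $x$:
$$y_x=G^{x_1^\beta-x^\beta+o(1)};\qquad hy_x=G^{x_0^\beta-x^\beta+o(1)}\ \text{ if }\beta\le1. \tag{8}$$

**Lemma 1.** *Let $\sigma^2=\operatorname{Var}_h(hS)$. Then $cJ\le\sigma^2\le CJg^2$, and:*

(a) *$N\sim e^{Z(h)+hH}/(\sigma\sqrt{2\pi})$, and $n(H+a/h)\sim e^aN$ for each fixed real $a$;*

(b) *$n(H+a/h)\le Ce^aN$ for all real $a$;*

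(c) *$\operatorname{card}\{\ell:S(\ell)\le H,\ l_j=k\}\le CN\,\mathbf P_h(l_j=k)$ for all $j,k$.*

For $\alpha=\beta=1$, the first relation in (a) is formula (56) of [7]. From (a) and (7),
$$L\sim Jg\sim\frac{\beta}{\alpha(\beta+1)}\Big(\frac{(\beta+1)H}\mu\Big)^{1/(\beta+1)}\log H. \tag{9}$$
By the Cauchy–Schwarz inequality and (b), every $f\in\mathcal F$ satisfies
$$\|f-\Pi_Hf\|_\infty^2\le\sum_{i\ge0}e^{-2(H+i)}n(H+i+1)\le C\varepsilon^2N=o(\psi_\varepsilon^2). \tag{10}$$

**Remark 1.** Formula (53) of [7] has one more factor $\beta$ than (9). The difference arises in [7, (47)], where $\log\delta^{-1}\sim\beta^{-1}\log h^{-1}$ is replaced by $\log h^{-1}$. The formulas agree for $\beta=1$.

### 3.2. A Metric on the Torus

Let $|t_j|$ be the distance from $t_j$ to the nearest integer, and put
$$d(t)^2=\sum_j\omega_j\min\{1,G^2|t_j|^2\},\qquad B(r)=\{t:d(t)\le r\}.$$
Then $d(t-s)$ is a metric that induces the product topology. For $x\ge1$ define
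$$q_x=\frac{Jg}{y_x},\qquad w_j=\frac1G\sqrt{\frac{y_x}{J\omega_j}},\qquad U_x=\{t:|t_j|\le w_j\text{ for all }j\le xJ\}.$$
Finally, let $\varphi=\sum_\ell\mathbf P_h(\ell)e_\ell$.

**Lemma 2.** (a) *For all $x\ge1$, we have $U_x\subset B(\sqrt{Cxy_x})$ and $-\log m(U_x)\le x^{\beta+1}Jg$.*

(b) *For fixed $x\ge1$,*
$$\int e^{-q_xd^2}\,dm\le m(U_x)=N^{-\Psi(x)+o(1)}.$$

(c) *$|\varphi(t)|\le e^{-c_0d(t)^2}$ for all $t$.*

By (b) and Markov's inequality, for fixed $x\ge1$,
$$m(B(r))\le N^{-\Psi(x)+o(1)}\qquad\text{whenever } r^2=o(y_x). \tag{11}$$

### 3.3. The Noise Field

The next two lemmas make precise the statement that a set $A$ carries about $N^\kappa m(A)$ independent values of the noise.

**Lemma 3.** *Fix $\eta>0$. For small $\varepsilon$, the following holds for all $b'<b\le H$ and all nonempty closed sets $A$. If $\xi=N^{-1/2}(\Pi_b-\Pi_{b'})W$, then*
$$\mathbf E\sup_A|\xi|\le\sqrt{\frac{n(b)-n(b')}N}\ \sqrt{2\log\big(N^{\kappa+\eta}\,m(A+B(1))\big)}+\eta\sqrt L.$$

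For the lower bounds, put
$$H_*=H-\frac1{hg},\qquad Q=e^{1/(hg)},\qquad N_*=n(H_*).$$
Lemma 1(a) and monotonicity give $N_*\sim N$. The number $Q$ grows faster than any power of $L$. If $V$ is the space of real trigonometric polynomials with spectrum in $\{S\le H_*\}$, then
$$\{f\in V:\|f\|_2\le\varepsilon Q\}\subset\mathcal F. \tag{12}$$
Define
$$\rho=N_*^{-1}\sum_{S(\ell)\le H_*}e_\ell,\qquad k_t=\sqrt{N_*}\,\rho(\cdot-t).$$
The $k_t$ are unit vectors of $V$ with $(k_t,k_s)=\rho(t-s)$, and $f(t)=\sqrt{N_*}\,(f,k_t)$ for $f\in V$. Call a finite set *almost orthogonal* if $|\rho(t-s)|\le L^{-2}$ for any two distinct points $t,s$ in it.

**Lemma 4.** *Fix $\eta>0$. For small $\varepsilon$, every measurable set $A$ contains an almost orthogonal set with at least $N^{\kappa-\eta}m(A)$ points.*

## 4. SHARP OPTIMALITY: DETECTION AND LINEAR ESTIMATION

The labels (G1)–(G4) refer to Appendix I.

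### 4.1. Detection

**Theorem 1.** *If $\liminf r_\varepsilon/\psi_\varepsilon>\sqrt\kappa$, then $\gamma_\varepsilon(r_\varepsilon)\to0$. If $\limsup r_\varepsilon/\psi_\varepsilon<\sqrt\kappa$, then $\gamma_\varepsilon(r_\varepsilon)\to1$.*

*Proof.* Lemma 3 with $b'<0$ gives
$$\varepsilon\,\mathbf E\|\Pi_HW\|_\infty\le(\sqrt\kappa+o(1))\psi_\varepsilon. \tag{13}$$
In the first case, choose $\kappa'$ with $\sqrt\kappa<\sqrt{\kappa'}<\liminf r_\varepsilon/\psi_\varepsilon$, and reject when $\|\Pi_HX_\varepsilon\|_\infty>\sqrt{\kappa'}\psi_\varepsilon$. The type I error tends to zero by (13) and (G2). Under an alternative, evaluate $\Pi_HX_\varepsilon$ at a maximum point of $|f|$. Its bias and standard deviation there are $O(\varepsilon\sqrt N)$, by (10). Thus the type II error tends to zero uniformly.

In the second case we use the truncated second moment method (see [8]). Fix $0<\kappa'<\kappa''<\kappa$ and put $z=\sqrt{2\kappa'L}$. Take an almost orthogonal set $\mathcal T$ with $M\ge N^{\kappa''}$ points. The functions $f_t=\varepsilon zk_t$ belong to $\mathcal F$ by (12), and they have the common uniform norm
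$$\Delta=\varepsilon z\sqrt{N_*}\sim\sqrt{\kappa'}\psi_\varepsilon.$$
Under the null hypothesis, the likelihood ratio of their uniform mixture is
$$\Lambda=M^{-1}\sum_{t\in\mathcal T}\exp\big(zW(k_t)-z^2/2\big).$$
Obtain $\Lambda'$ by deleting the terms with $W(k_t)>z+\sqrt z$. Then $\mathbf E_0\Lambda'\to1$. Separating the diagonal and off-diagonal terms gives
$$\mathbf E_0\Lambda'^2\le M^{-1}e^{z^2/2+z^{3/2}}+e^{z^2/L^2}=1+o(1).$$
Since $\Lambda\ge\Lambda'$ and $\mathbf E_0\Lambda=1$, it follows that
$$\mathbf E_0|\Lambda-1|\to0. \tag{14}$$
Choosing $\kappa'$ so that $\Delta\ge r_\varepsilon$ completes the proof. □

### 4.2. Linear Estimation

**Theorem 2.** *We have $R_\varepsilon^{\rm lin}\sim\sqrt\kappa\,\psi_\varepsilon$, and the projection estimator $\Pi_HX_\varepsilon$ attains this risk.*

*Proof.* The upper bound follows from (10) and (13).

Suppose that $X_\varepsilon(a_t)+b(t)$ has maximal risk $R=O(\psi_\varepsilon)$. Its bias at every point is at most $R$ in absolute value. Applying this to $\pm f$, with $f$ in the ball (12), we obtain
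$$\|\Pi_{H_*}a_t-\sqrt{N_*}\,k_t\|_2\le R/(\varepsilon Q)=o(\sqrt N).$$
Hence $\|a_t-a_s\|_2^2\ge(2-o(1))N$ for distinct points of the set $\mathcal T$ used above. By (G4) and (G3), the risk at $f=0$ is at least $(\sqrt{\kappa''}-o(1))\psi_\varepsilon$. Let $\kappa''\uparrow\kappa$. □

## 5. SHARP OPTIMALITY: THE MINIMAX RISK

### 5.1. A Nonlinear Estimator

Let $\beta\le1$, and put
$$a=g^{1/3},\qquad H_-=H-a/h,\qquad\tau=a/\sqrt h.$$
By Lemma 1(b), $n(H_-)=o(N)$. Also $a/h=o(L)$, because $J\ge g/(\mu h)$. Split the normalized high-frequency data into signal and noise:
$$D=\frac{(\Pi_H-\Pi_{H_-})X_\varepsilon}{\varepsilon\sqrt N}=F+\xi,\qquad F=\frac{(\Pi_H-\Pi_{H_-})f}{\varepsilon\sqrt N}.$$
The large values of $F$ cluster around $N^{o(1)}$ peaks.

**Lemma 5.** *For every $f\in\mathcal F$ there are points $t^1,\dots,t^M$, with $0\le M\le e^{3a/h}$, that have the following property. Whenever $|F(t)|\ge1$, there is an $i$ such that $d(t-t^i)<\tau$ and $|F(t^i)|\ge|F(t)|$.*

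Define a threshold and a local maximum of the data by
$$u=\mathbf E\|\xi\|_\infty+L^{1/4},\qquad D^*(t)=\max_{s\in B(\tau)}|D(t+s)|.$$
By Lemma 3, $u\le(1+o(1))\sqrt{2\kappa L}$. Our estimator is
$$\hat f_\varepsilon=\Pi_{H_-}X_\varepsilon+\varepsilon\sqrt N\,\hat F,\qquad\hat F(t)=\operatorname{sign}D(t)\cdot\min\Big\{|D(t)|,\ \frac u2+u\big(D^*(t)-u\big)_+\Big\}. \tag{15}$$
Thus $D(t)$ is clipped at the level $u/2$ when $D^*(t)\le u$, and it is left unchanged when $D^*(t)\ge u+1$. The interpolation between these cases makes $\hat f_\varepsilon$ continuous.

### 5.2. The Exact Constant

The lower bound needs a subspace that is small enough for a Gaussian prior to fit into $\mathcal F$, yet carries all the noise on the box $U_x$.

**Lemma 6.** *Let $\beta\le1$ and fix $x\in(x_0,x_1)$. There is a subspace $V_0\subset V$ with $\dim V_0\le Q$ such that $\sup_{t\in U_x}\operatorname{dist}_{L_2}(k_t,V_0)\to0$.*

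**Theorem 3.** *For all $\alpha,\beta,\lambda,\mu>0$, with $\kappa$ and $\kappa_0$ as in Section 1,*
$$R_\varepsilon\sim\max\Big\{\frac{\sqrt\kappa}2,\ \sqrt{\kappa-\kappa_0}\Big\}\ \varepsilon\sqrt{2N\log N}.$$
*For $\beta>1$, the estimator $\Pi_HX_\varepsilon$ is asymptotically minimax. For $\beta\le1$, the estimator (15) is asymptotically minimax and no linear estimator is.*

*Proof.* **Upper bound.** For $\beta>1$, apply Theorem 2. Let $\beta\le1$. Since $n(H_-)=o(N)$, Lemma 3 gives $\varepsilon\mathbf E\|\Pi_{H_-}W\|_\infty=o(\psi_\varepsilon)$. In view of (10), it remains to show that, uniformly in $f\in\mathcal F$,
$$\mathbf E\|\hat F-F\|_\infty\le\max\big\{u/2,\ \sqrt{2(\kappa-\kappa_0)L}\big\}+o(\sqrt L). \tag{16}$$

Take the points of Lemma 5, which are nonrandom, and put
$$A=\bigcup_{i\le M}\big(t^i+B(2\tau)\big),\qquad\zeta_0=\sup_A|\xi|,\qquad\zeta_1=\max_{i\le M}|\xi(t^i)|,$$
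with $\zeta_0=\zeta_1=0$ if $M=0$. Since $M\le N^{o(1)}$, (G1) gives $\mathbf E\zeta_1=o(\sqrt L)$.

If $\beta<1$, then (8) shows that $(2\tau+1)^2=o(y_x)$ for every $x\in[1,x_0)$. If $\beta=1$, the same holds for $x=x_0=1$, because $y_1=g/(\mu h)$. In both cases (11) yields
$$m(A+B(1))\le M\,m(B(2\tau+1))\le N^{-\kappa_0+o(1)}.$$
By Lemma 3,
$$\mathbf E\zeta_0\le\sqrt{2(\kappa-\kappa_0)L}+o(\sqrt L). \tag{17}$$

The event $\Omega=\{\|\xi\|_\infty\le u-1\}$ has probability tending to one, by (G2). On $\Omega$ there are three cases.

1. Suppose $t\notin A$. By Lemma 5, $|F|<1$ on $t+B(\tau)$. Hence $D^*(t)\le u$, and $|\hat F(t)-F(t)|\le u/2+1$.

2. Suppose $t\in A$ and $\hat F(t)=D(t)$. Then $|\hat F(t)-F(t)|\le\zeta_0$.

3. Suppose $t\in A$ and $\hat F(t)\ne D(t)$. Then $D^*(t)<u+1$. If $|F(t)|\ge1$, Lemma 5 gives an $i$ with
$$|F(t)|\le|F(t^i)|\le|D(t^i)|+\zeta_1\le D^*(t)+\zeta_1.$$
So in any event $|F(t)|\le u+1+\zeta_1$. By symmetry we may assume $D(t)>0$. Then $u/2\le\hat F(t)<D(t)$, and therefore
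$$-(u/2+1+\zeta_1)\le\hat F(t)-F(t)\le\xi(t)\le\zeta_0.$$

Thus $\|\hat F-F\|_\infty\le\max\{u/2,\zeta_0\}+\zeta_1+1$ on $\Omega$. By (G2),
$$\mathbf E\max\{u/2,\zeta_0\}\le\max\{u/2,\mathbf E\zeta_0\}+C.$$
We always have $|\hat F-D|\le u/2+1$, and so $\|\hat F-F\|_\infty\le\|\xi\|_\infty+u/2+1$. By (G2) and the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes $o(\sqrt L)$ to the expectation. Together with (17), this proves (16).

**Lower bound from a single peak.** Use $f_t$, $\Delta$, and $\Lambda$ from the proof of Theorem 1. For any estimator, the risk at $0$ plus the average of the risks at the $f_t$ is at least
$$\mathbf E_0\big[\|\hat f\|_\infty+\Lambda\,(\Delta-\|\hat f\|_\infty)_+\big]\ge\Delta\,\mathbf E_0\min\{1,\Lambda\}.$$
By (14), the right side is asymptotic to $\Delta$. Letting $\kappa'\uparrow\kappa$ gives $\liminf R_\varepsilon/\psi_\varepsilon\ge\sqrt\kappa/2$.

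**Lower bound from a Gaussian prior** (cf. [17]). If $\beta\le1$, fix $x\in(x_0,x_1)$, take $V_0$ from Lemma 6, and put $U=U_x$ and $b=\Psi(x)$. If $\beta>1$, put $V_0=V$, $U=\mathbb T^\infty$, and $b=0$. In the latter case too $\dim V_0\le Q$, because
$$L=O(g^{1+1/\beta}h^{-1/\beta})=o(1/(hg)).$$

Let $P$ be the orthogonal projection onto $V_0$, and fix $0<\kappa'<\kappa''<\kappa-b$. By Lemmas 2 and 4, $U$ contains an almost orthogonal set $\mathcal T$ with at least $N^{\kappa''}$ points. We have $(PW)(t)=\sqrt{N_*}\,W(Pk_t)$, and $\|Pk_t-Pk_s\|_2^2\ge2-o(1)$ for distinct $t,s\in\mathcal T$. By (G3) and (G2), with probability tending to one,
$$\varepsilon(1+Q^{-1/2})^{-1/2}\max_{\mathcal T}|PW|>\sqrt{\kappa'}\psi_\varepsilon. \tag{18}$$

Draw $f=\varepsilon Q^{1/4}PW'$, where $W'$ is an independent white noise. Since $\mathbf E\|f\|_2^2\le\varepsilon^2Q^{3/2}$, relation (12) shows that $f\in\mathcal F$ with probability at least $1-Q^{-1/2}$.

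Given $X_\varepsilon$, the difference between $f$ and its posterior mean is distributed as $\varepsilon(1+Q^{-1/2})^{-1/2}PW$. By (G4) and (18), the event
$$f\in\mathcal F,\qquad\|\hat f-f\|_\infty>\sqrt{\kappa'}\psi_\varepsilon$$
has probability $1-o(1)$, uniformly over all estimators. Hence $\liminf R_\varepsilon/\psi_\varepsilon\ge\sqrt{\kappa-b}$. For $\beta\le1$, let $x\downarrow x_0$.

The statement about linear estimators follows from Theorem 2, since $\kappa_0\ge1$ when $\beta\le1$. □

### 5.3. Examples

**Example 1.** For $\mathcal A_{\lambda,\mu}$ we have $x_1=2$, $\kappa=11/4$, and $\kappa_0=1$. Therefore
$$R_\varepsilon\sim\frac{\sqrt7}2\,\psi_\varepsilon,\qquad R_\varepsilon^{\rm lin}\sim\frac{\sqrt{11}}2\,\psi_\varepsilon.$$

**Example 2.** For $\beta=1$ and general $\alpha$, we have $\kappa=1+3\alpha/2+\alpha^2/4$ and $\kappa_0=1$. The first term in (5) is the maximum exactly when $\alpha\le\sqrt{31/3}-3$. Thus both terms are needed. For these $\alpha$, linear estimators lose a factor of exactly two.

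**Example 3.** As $\beta\to\infty$, we have $\kappa\to1$, and the one-variable answer (2) reappears. As $\beta$ decreases, the minimax constant jumps down at $\beta=1$. The exponential weights of [7] lie at this transition, on its nonlinear side.

## APPENDIX I: STANDARD INEQUALITIES

Let $\zeta_1,\dots,\zeta_M$ be centered and jointly normal. The following facts can be found in [1, Ch. 2] and [4, Ch. 2].

**(G1)** If all variances are at most $s^2$, then $\mathbf E\max|\zeta_i|\le s\sqrt{2\log(2M)}$.

**(G2)** (Concentration.) If all variances are at most one, then $\max|\zeta_i|$ differs from its mean by more than $z$ with probability at most $2e^{-z^2/2}$. The same holds for a continuous Gaussian field on a compact metric space.

**(G3)** (Sudakov–Fernique comparison with independent variables.) If $\mathbf E(\zeta_i-\zeta_k)^2\ge2s^2$ for all $i\ne k$, then $\mathbf E\max\zeta_i\ge(1-o(1))s\sqrt{2\log M}$ as $M\to\infty$.

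**(G4)** (Anderson.) For any constants $b_i$ and $z$, we have $\mathbf P(\max|\zeta_i+b_i|\le z)\le\mathbf P(\max|\zeta_i|\le z)$.

For a real random variable $T$ with a finite third moment, Taylor's formula and Esseen's concentration inequality [16, Ch. 1] give, respectively,
$$|\mathbf Ee^{ivT}|^2\le1-v^2\operatorname{Var}T+\tfrac43|v|^3\mathbf E|T|^3, \tag{19}$$
$$\sup_z\mathbf P(z\le T\le z+1)\le C\int_{-1}^1|\mathbf Ee^{ivT}|\,dv. \tag{20}$$

Finally, the indicator of a bounded interval lies between two continuous integrable functions whose Fourier transforms have compact support and whose integrals are arbitrarily close to the length of the interval. These are the Beurling–Selberg functions (see [15, Ch. 1]).

## APPENDIX II: PROOFS OF LEMMAS

**Proof of Lemma 1.** We use the smoothing method for local limit theorems (cf. [18]). Put $T_j=hY_j(l_j)$, $T=h(S-H)$, and $\Gamma=h\lambda|K|^\alpha$. With probability $1-p_j$ the variable $T_j$ is zero, and otherwise it is distributed as $g(j/J)^\beta+\Gamma$. By (6),
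$$\sum_j\mathbf E_hT_j^k\le CJg^k,\qquad k=2,3.$$
For $j\le J$ we have $p_j\ge1/2$, so $\operatorname{Var}T_j\ge\frac12\operatorname{Var}\Gamma\ge c$. This proves the bounds on $\sigma^2$. It also shows that
$$\max_j\operatorname{Var}T_j\le(CJg^3)^{2/3}=o(\sigma^2),$$
and that $T/\sigma$ is asymptotically standard normal, by Lyapunov's theorem.

Let $\chi$ be the characteristic function of $T$ or of any one of the variables $T-T_j$. Multiplying the inequalities (19), we get
$$|\chi(v)|\le e^{-\sigma^2v^2/4},\qquad|v|\le cg^{-3}. \tag{21}$$
Fix $v_0\ge1$. There is a $c'>0$ such that $|\mathbf Ee^{iv\Gamma}|\le1-c'v^2$ for $|v|\le v_0$. Near zero this follows from (19). Away from zero it follows from the locally uniform convergence of $|\mathbf Ee^{iv\Gamma}|$ to $(1+v^2)^{-1/(2\alpha)}$. Each factor of $\chi$ with $j\le J$ therefore has modulus at most $1-c'v^2/2$. Hence, for some $c''>0$,
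$$|\chi(v)|\le e^{-c''Jg^{-6}}=o(1/\sigma),\qquad cg^{-3}\le|v|\le v_0. \tag{22}$$

By (20)–(22), each of $T$ and $T-T_j$ falls in any unit interval with probability at most $C/\sigma$. Summation over unit intervals gives
$$\mathbf E_h[e^T;\,T\le a]\le Ce^a/\sigma,\qquad\mathbf E_h[e^T;\,T\le0\mid l_j=k]\le C/\sigma. \tag{23}$$

Let $\phi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, the central limit theorem, and (21)–(22) show that $\sigma\sqrt{2\pi}\,\mathbf E_h\phi(T)\to\int\phi$. The Beurling–Selberg functions extend this to indicators of bounded intervals. Using (23) to discard large negative values of $T$, we obtain, for fixed $a$,
$$\sigma\sqrt{2\pi}\,\mathbf E_h[e^T;\,T\le a]\to e^a.$$
Every finite set $\mathcal M$ of indices has cardinality $e^{Z(h)+hH}\mathbf E_h[e^T;\,\mathcal M]$. The last limit now gives (a), and (23) gives (b) and (c). □

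**Proof of Lemma 2.** For $t\in U_x$, the coordinates $j\le xJ$ contribute at most $xy_x$ to $d(t)^2$. The others contribute at most $Cxy_x$, by (6). For $j\le xJ$,
$$\log(1/w_j)=g+\frac g2\Big(x^\beta-\max\{1,(j/J)^\beta\}\Big)\in[g,\ gx^\beta].$$
Since $m(U_x)=\prod_{j\le xJ}2w_j$, this proves (a). For fixed $x$ it also gives
$$-\frac{\log m(U_x)}{Jg}\to x+\frac12\int_0^x\big(x^\beta-\max\{1,z^\beta\}\big)\,dz=\Psi(x).$$

For $j\le xJ$, put $z=q_x\omega_j$. Then $z\ge g$ and $w_j=G^{-1}\sqrt{g/z}$. Since $\sqrt ze^{-z}\le\sqrt g/G$,
$$\int_{-1/2}^{1/2}e^{-z\min\{1,G^2s^2\}}ds\le e^{-z}+\frac{\sqrt\pi}{G\sqrt z}\le2w_j.$$
The integrals over the remaining coordinates are at most one. Taking the product proves (b).

Let $M=\lfloor G\rfloor$. Since $hG^\alpha\le C$, the law of $K$ dominates a fixed positive multiple of the uniform law on $\{1,\dots,M\}$. The Fourier transform of that uniform law has modulus
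$$\Big|\frac{\sin\pi Ms}{M\sin\pi s}\Big|\le1-c\min\{1,G^2s^2\},\qquad|s|\le1/2.$$
The same bound, with a smaller $c$, therefore holds for $|\mathbf Ee^{2\pi iKs}|$. Substituting it into $\varphi(t)=\prod_j(1-p_j+p_j\mathbf Ee^{2\pi iKt_j})$ proves (c). □

**Proof of Lemma 3.** We use chaining with entropy bounded by volume, as is usual for random Fourier series [14]. The field $\xi$ is stationary, with variance $s^2=(n(b)-n(b'))/N$.

Averaging $e_\ell(t)$ over the signs of the $l_j$ gives $\prod_j\cos2\pi l_jt_j$. Moreover, $1-\prod_jz_j\le\sum_j(1-z_j)$ for $z_j\in[-1,1]$. By Lemma 1(c),
$$\mathbf E(\xi(t)-\xi(0))^2\le\frac2N\sum_{S(\ell)\le H}\sum_j(1-\cos2\pi l_jt_j)\le C\sum_jp_j\mathbf E\min\{1,K^2|t_j|^2\}\le Cd(t)^2.$$

Fix $x>x_1$ with $\Psi(x)<\kappa+\eta$. By (8), $y_x\to0$. For $i\ge0$, let $r_i=\sqrt{C(x+i)y_{x+i}}$ be the radius from Lemma 2(a). These radii decrease to zero in $i$, and $r_0\le1$.

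Let $A_i$ be a maximal subset of $A$ with mutual distances greater than $2r_i$. The balls of radius $r_i$ about its points are disjoint and lie in $A+B(1)$. By Lemma 2,
$$2|A_0|\le N^{\kappa+\eta}m(A+B(1)),\qquad\log|A_i|\le(x+i)^{\beta+1}Jg.$$
Link each point of $A_{i+1}$ to a point of $A_i$ within distance $2r_i$. By (G1) and the continuity of $\xi$,
$$\mathbf E\sup_A|\xi|\le s\sqrt{2\log(2|A_0|)}+C\sqrt L\sum_{i\ge0}r_i(x+i+1)^{(\beta+1)/2}.$$
Since $y_{x+i}\le y_xe^{x^\beta-(x+i)^\beta}$, the last sum is $O(\sqrt{y_x})=o(1)$. □

**Proof of Lemma 4.** Fix $x\in[1,x_1)$ with $\Psi(x)>\kappa-\eta$, and let $q$ be the least even integer with $q\ge q_x/c_0$. By Lemma 1(a), the $\ell$th Fourier coefficient of $\rho$ lies between $0$ and $C\sigma\mathbf P_h(\ell)$.

We apply the Hardy–Littlewood majorant principle for even powers (see [15, Ch. 7]). Expanding the $q$th powers and then using Lemma 2, we get
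$$\int\rho^q\,dm\le(C\sigma)^q\int\varphi^q\,dm\le(C\sigma)^qm(U_x).$$
The set $E=\{|\rho|>L^{-2}\}$ therefore has measure at most $(C\sigma L^2)^qm(U_x)$. By (8),
$$q\log(C\sigma L^2)=O(Lg/y_x)=o(L),$$
and so $m(E)\le N^{-\kappa+\eta}$.

Since $E$ is a neighborhood of zero, compactness bounds the size of almost orthogonal sets. Take a maximal one in $A$. The translates of $E$ by its points cover $A$, which proves the lemma. □

**Proof of Lemma 5.** We adapt the Halász–Montgomery argument for large values of Dirichlet polynomials (see [15, Ch. 7]). By Lemma 1(a), the Fourier coefficients of $F$ satisfy
$$\sum_\ell\frac{|F_\ell|^2}{\mathbf P_h(\ell)}\le\frac{e^{Z(h)+hH}}{\varepsilon^2N}\,e^{-2H_-}\le C\sigma e^{2a/h}\le\tfrac12e^{3a/h}.$$

Choose the points successively. The point $t^i$ maximizes $|F|$ on the compact set
$$\{t:|F(t)|\ge1,\ d(t-t^k)\ge\tau\text{ for all }k<i\},$$
as long as this set is nonempty. By Lemma 2(c), for $i\ne k$,
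$$|\varphi(t^i-t^k)|\le e^{-c_0a^2/h}\le e^{-3a/h}.$$
Suppose that $M$ points have been chosen, and put $s_i=\operatorname{sign}F(t^i)$. By the Cauchy–Schwarz inequality,
$$M^2\le\Big|\sum_\ell F_\ell\sum_is_ie_\ell(t^i)\Big|^2\le\tfrac12e^{3a/h}\sum_{i,k}s_is_k\varphi(t^i-t^k)\le\tfrac12e^{3a/h}M+\tfrac12M^2.$$
The process therefore stops with $M\le e^{3a/h}$.

If $|F(t)|\ge1$, take the first $i$ with $d(t-t^i)<\tau$. The point $t$ was still available at step $i$, so $|F(t^i)|\ge|F(t)|$. □

**Proof of Lemma 6.** Write $y=y_x$, so that $y\to\infty$ by (8). Split $\ell=(\ell',\ell'')$ and $t=(t',t'')$ into the coordinates $j\le xJ$ and $j>xJ$. Call $\ell$ *regular* if
$$S(\ell)\le H_*,\qquad\sum_{j\le xJ}l_j^2w_j^2\le gy,\qquad\operatorname{card}\{j>xJ:l_j\ne0\}\le gy.$$
By Lemma 1(c) and (6), the left sides of the last two inequalities have averages $O(y)$ over $\{S\le H_*\}$. Hence only a fraction $O(1/g)$ of these indices is irregular. Regularity does not depend on the signs of the $l_j$.

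Put $\nu=\lceil500gy\rceil$. For $t\in U_x$, represent $t_j$ in $[-w_j,w_j]$ for $j\le xJ$, and define the real function
$$\tilde k_t=N_*^{-1/2}\sum_{\ell\text{ regular}}e^{-2\pi i\ell''\cdot t''}\sum_{p<\nu}\frac{(-2\pi i\ell'\cdot t')^p}{p!}\ e_\ell\ \in V.$$
The Taylor remainder of $e^{-2\pi i\ell'\cdot t'}$ has modulus at most $|2\pi\ell'\cdot t'|^\nu/\nu!$. For regular $\ell$, the average of $(\ell'\cdot t')^{2\nu}$ over the signs is bounded by the corresponding Gaussian moment, and hence by $2^\nu\nu!\,(gy)^\nu$. Therefore, uniformly in $t\in U_x$,
$$\|k_t-\tilde k_t\|_2^2\le O(1/g)+\frac{(8\pi^2gy)^\nu}{\nu!}\le O(1/g)+2^{-\nu}\to0.$$

Let $V_0$ be the span of the $\tilde k_t$. On the regular indices with a given $\ell''$, the Fourier coefficient of $\tilde k_t$ is a polynomial in $\ell'$ of degree less than $\nu$. Such polynomials form a space of dimension at most $(xJ+1)^\nu$.

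There are $O(H^{1/\alpha+1/\beta})=G^{O(1)}$ pairs $(j,k)$ with $k\ne0$ and $Y_j(k)\le H$. Thus $\ell''$ takes at most $G^{O(gy)}$ values on the regular indices. Consequently
$$\log\dim V_0=O(g^2y).$$
Since $x>x_0$, relation (8) gives $g^2y=o(1/(hg))=o(\log Q)$. □
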